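\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\overline{\Omega}}
\newcommand{\bd}{\partial\Omega}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Two-Robot Winding Criterion for Shaping Robotic Ensembles with a Broadcast Velocity in Bounded Planar Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks in which bounded planar $C^2$ domains an ensemble of diffusing robots can be given an arbitrary small shape when all robots receive the same velocity $v(t)$ and the walls are frictionless. The speed is unrestricted. We call the domain locally controllable if every density whose support is smaller than a fixed size can be approximated, in any time and from any initial density. We prove that this holds whenever one noiseless robot can be made to circle a second one arbitrarily often while the second keeps a fixed distance from the walls. The converse holds if no two boundary points of zero curvature have opposite normals. If such a domain also has an axis of symmetry, the criterion becomes explicit: two boundary points with opposite normals must have curvatures of negative sum. Every domain with a hole is locally controllable, and no convex domain is. Nonconvexity is not enough. The lima\c{c}on $\{\zeta+a\zeta^2:|\zeta|<1\}$, $0<a<1/2$, is nonconvex for $a>1/4$, but it is locally controllable exactly when $a>1/\sqrt{12}$.
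\end{abstract}

\section{Introduction}

Advection-diffusion equations are a standard description of large populations of simple robots. Elamvazhuthi, Kuiper and Berman \cite{EKB} use such equations to plan mapping and coverage by robots that can neither localize nor communicate. For this reason their velocity input is a single vector $v(t)$, broadcast to the whole ensemble. They observe limited controllability in simulations, attribute it in part to the commutativity of the operators in the model, and leave its analysis open. In the whole plane, advection by $v(t)$ does commute with diffusion, and the input only translates the density. However, the model in \cite{EKB} is posed in a bounded domain, where a wall can stop some robots while the others keep moving. This raises a geometric question: which domains allow the broadcast velocity to shape the ensemble?

Controllability results for densities, such as \cite{EKKB,DMR}, use velocity fields that depend on position, as does the work \cite{BMN} on steering sets with a repelling agent. Spatially uniform inputs have mainly been studied in robotics. Becker et al.\ \cite{Becker} showed that one obstacle makes the positions of finitely many robots controllable. Shahrokhi, Mahadev and Becker \cite{SMB} obtained position control from wall friction, and Shahrokhi et al.\ \cite{SLEWB} used walls to control the mean and variance of a noisy swarm. Workspaces designed to permute particles are constructed in \cite{BDFLM,FFRS}. These results concern finitely many noiseless robots or a few moments, mostly in workspaces chosen for the purpose. In probability, Burdzy, Chen and Jones \cite{BCJ} showed how the curvature of a wall governs the separation of two reflected paths with a common Brownian input. We know of no earlier criterion that decides whether a given bounded domain allows a diffusing ensemble to be shaped.

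We give such a criterion for planar $C^2$ domains and inputs of unrestricted speed. No domain allows all densities to be approximated, so we ask for all densities whose support is smaller than a fixed size. Any concave piece of wall can magnify a microscopic cluster, and this suffices to distribute the ensemble arbitrarily along a short arc. It does not always suffice to fill an area, because in a bounded domain the part of a pattern that is already built must be kept away from every wall.

The deciding property involves only two noiseless robots. If one can circle the other arbitrarily often while the other stays clear of the walls, then an arc of robots can be wound around a protected region and pressed onto it point by point. If this is impossible, then, under a nondegeneracy condition on the boundary, the robots that have recently met a wall lie near curves of bounded length. For nondegenerate domains with an axis of symmetry, we reduce the criterion to an inequality between curvatures.

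Section \ref{sec:task} lists the assumptions, and Section \ref{sec:models} gives the microscopic and macroscopic models. Section \ref{sec:prelim} introduces the geometric notions. Section \ref{sec:control} states the results and proves the positive ones, and Section \ref{sec:obstr} proves the obstructions. Examples follow in Section \ref{sec:examples}, and open cases in Section \ref{sec:conc}.

\section{Task Description and Assumptions}\label{sec:task}

Throughout, $\Omega\subset\R^2$ is a known, bounded, connected open set with $C^2$ boundary. The robots are points that do not interact. They diffuse with a coefficient $D>0$ and are reflected at the boundary in the normal direction. In the \emph{shaping assignment}, a supervisor chooses an open-loop velocity $v\in L^\infty(0,T;\R^2)$, common to all robots, so that their density at time $T$ is close to a target.

This is the motion model of \cite{EKB} without the switch to a stationary state. Our assumptions differ from those of \cite{EKB} in two ways. The boundary is $C^2$ rather than Lipschitz, and no bound on $\|v\|_\infty$ is fixed in advance.

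\section{Models of the Ensemble}\label{sec:models}

\subsection{Microscopic Model}

Let $n$ be the \emph{inward} unit normal. For a continuous \emph{driver} $w:[0,S]\to\R^2$ and $x\in\cl$, the Skorokhod problem asks for continuous functions $X$ and $L$ with
\begin{equation}\label{eq:sk}
X(t)=x+w(t)-w(0)+\int_0^t n(X)\,dL\ \in\ \cl ,
\end{equation}
where $L(0)=0$, $L$ is nondecreasing, and $L$ increases only when $X\in\bd$. We call $L$ the \emph{push}. We use the following facts \cite{LS,Saisho}.
\begin{itemize}
\item[(S1)] There is a unique solution, and $X$ depends continuously on $(x,w)$ in the uniform norm.
\item[(S2)] If $w$ is Lipschitz, then so are $X$ and $L$, and $\dot L\le|\dot w|$ almost everywhere.
\end{itemize}
In (S2), $\dot X$ and $n\dot L$ are orthogonal almost everywhere, since $\dist(X,\bd)$ has a minimum at each contact time.

The map $\Phi_w:x\mapsto X(S)$ is called a \emph{sweep}. Sweeps are continuous, do not depend on the parametrization of $w$, and are closed under composition. A robot follows \eqref{eq:sk} with the driver $\int_0^tv+\sqrt{2D}\,W(t)$, where $W$ is its own standard Brownian motion.

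\subsection{Macroscopic Model}

The density of a robot is the weak solution of
\begin{equation}\label{eq:pde}
\partial_ty=\nabla\cdot(D\nabla y-v(t)y)\ \text{ in }\Omega,\qquad
n\cdot(D\nabla y-v(t)y)=0\ \text{ on }\bd,\qquad y(0)=y_0 .
\end{equation}
More generally, we write $S^v_T\mu$ for the law at time $T$ of a robot with initial law $\mu$. By (S1), $S^v_T$ is continuous for weak convergence of probability measures on $\cl$. For $v=0$ it is the Neumann heat semigroup, whose kernel is continuous on $(0,\infty)\times\cl\times\cl$.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $B(x,r)$ for an open disc, $e_1,e_2$ for the coordinate vectors, and $\Omega_r=\{x\in\Omega:\dist(x,\bd)\ge r\}$. The \emph{outer boundary} is the boundary of the unbounded component of $\R^2\setminus\cl$. Fix $\rho_0>0$ so small that $\Omega_{\rho_0/2}$ is path connected and, for each $q\in\bd$:
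\begin{itemize}
\item there are interior and exterior tangent discs of radius $\rho_0$ at $q$;
\item $n(q')\cdot n(q)\ge1/2$ for $q'\in\bd$ with $|q'-q|\le\rho_0$;
\item $x+tn(q)\in\Omega_{t/2}$ for $x\in\cl\cap B(q,\rho_0)$ and $0<t\le\rho_0$.
\end{itemize}
Put $\rho_1=\rho_0/4$. Small sets can be transported rigidly:
\begin{itemize}
\item[(T)] If $K\subset\cl$, $K+a\subset\cl$ and $\diam K\le\rho_1$, then some driver translates $K$ to $K+a$ with no push, keeping it in $\Omega$ at all intermediate times.
\end{itemize}
Indeed, the third property moves both $K$ and $K+a$ into $\Omega_{\rho_0/2}$, and the two positions can then be joined by moving one marked point within $\Omega_{\rho_0/2}$.

An \emph{$r$-anchored motion} consists of a driver $w$ with values in $\Omega_r$ and a solution $X$ of \eqref{eq:sk}. The path $w$ is itself the trajectory of a noiseless robot, the \emph{anchor}. The relative position $z=X-w$ satisfies $dz=n(X)\,dL$, so $L(S)$ is the length of $z$. Since $z$ is locally constant while $|z|<r$, either $z$ is constant or $|z|\ge r$ at all times. In the latter case the \emph{winding} is the net change of a continuous argument of $z$.

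We say that $\Omega$ \emph{admits orbits} if, for some $r>0$, the windings of $r$-anchored motions are unbounded in absolute value. Let $\Lambda(r)\in[0,\infty]$ be the supremum of $L(S)$ over all $r$-anchored motions. Every winding is at most $\Lambda(r)/r$ in absolute value.

The curvature $\kappa$ of $\bd$ is signed so that it is positive for a disc. Thus $\Omega$ is convex if and only if $\kappa\ge0$. We define
\[
\sigma(\Omega)=\min\{\kappa(q)+\kappa(q'):\ q,q'\in\bd,\ n(q)=-n(q')\}.
\]
We call $\Omega$ \emph{nondegenerate} if no two boundary points of zero curvature have opposite normals.

Finally, write $\mu\reach\nu$ if $S^{v_k}_{T_k}\mu\to\nu$ weakly for some inputs $v_k$ and times $T_k\to0$. This relation is closed in $\nu$, and it is transitive because each $S^v_T$ is continuous. For every sweep $\Phi$,
\begin{equation}\label{eq:fast}
\mu\reach\Phi_\#\mu .
\end{equation}
To see this, approximate the driver by a Lipschitz path and traverse that path in time $T_k\to0$. The noise tends to zero uniformly, and (S1) applies.

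\section{Controllability Problem for the Shaping Assignment}\label{sec:control}

\subsection{Formulation and Main Results}

\begin{problem}[Shaping Problem]\label{prob}
Given $T,\varepsilon>0$ and probability densities $y_0,y^*\in L^2(\Omega)$, find $v\in L^\infty(0,T;\R^2)$ such that the solution of \eqref{eq:pde} satisfies $\|y(T)-y^*\|_{L^2}<\varepsilon$.
\end{problem}

We call $\Omega$ \emph{locally controllable} if there is $r_0>0$ such that Problem \ref{prob} is solvable for all $T$, $\varepsilon$, $y_0$ and all $y^*$ with $\diam\supp y^*\le r_0$. We call an open set $O\subset\Omega$ \emph{obstructed} if for each $T_0>0$ there are a probability density $y^*\in C_c^\infty(O)$ and $c>0$ such that
\[
\|y(T)-y^*\|_{L^1}\ge c\qquad\text{for all }T\ge T_0,\text{ all }v\text{ and all }y_0 .
\]

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded, connected planar $C^2$ domain and let $D>0$.
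\begin{itemize}
\item[(a)] If $\Omega$ admits orbits, then it is locally controllable.
\item[(b)] If $\Omega$ is nondegenerate and does not admit orbits, or if $\Omega$ is convex, then every disc in $\Omega$ is obstructed.
\item[(c)] The whole domain $\Omega$ is always obstructed.
\end{itemize}
In particular, a nondegenerate domain is locally controllable if and only if it admits orbits.
\end{theorem}

\begin{theorem}\label{thm:curv}
Let $\Omega$ be as in Theorem \ref{thm:main}.
\begin{itemize}
\item[(a)] If $\sigma(\Omega)<0$, then $\Omega$ admits orbits.
\item[(b)] If $\Omega$ is nondegenerate, has an axis of symmetry, and $\sigma(\Omega)\ge0$, then it does not admit orbits.
\end{itemize}
In particular, a nondegenerate domain with an axis of symmetry is locally controllable if and only if $\sigma(\Omega)<0$.
\end{theorem}

The rest of this section proves the two parts (a).

\subsection{Shaping along Arcs}

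Fix $x_0\in\Omega$. On a small cluster, a wall acts like a half-plane.

\begin{lemma}\label{lem:proj}
Let $\pi_H$ be the nearest-point projection onto a closed half-plane $H$, and let $R>0$. There are sweeps $\Phi_\varepsilon$ such that, as $\varepsilon\to0$,
\[
\Phi_\varepsilon(x_0+\varepsilon u)=x_0+\varepsilon\pi_H(u)+O(\varepsilon^2)\qquad\text{uniformly for }|u|\le R .
\]
\end{lemma}

\begin{proof}
Write $H=\{u\cdot e\ge c\}$ with $|e|=1$. Let $q$ minimize $x\cdot e$ on $\cl$, so that $n(q)=e$, and put $M=R+|c|+1$. Use (T) to move $x_0+\varepsilon u$ to $q+\varepsilon(u+Me)$. Then apply the driver $-te$ for $0\le t\le\varepsilon(M+c)$.

By (S2), $L=O(\varepsilon)$ and the path stays within $O(\varepsilon)$ of $q$. There $n=e+O(\varepsilon)$, so
\[
X(t)=q+\varepsilon(u+Me)+(L(t)-t)e+O(\varepsilon^2).
\]
The height $(X-q)\cdot e$ is always at least $-O(\varepsilon^2)$, and it is $O(\varepsilon^2)$ at contact times. Evaluating it at the final time, and at the last contact time if there is one, shows that the final push is $\varepsilon(c-u\cdot e)_++O(\varepsilon^2)$. A last translation by $x_0-q+\varepsilon ce$ gives the claim.
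\end{proof}

The next proof adapts to continuous space the idea of letting one particle chase another, which is used on grids in \cite{MKRFB}.

\begin{lemma}\label{lem:gather}
For every probability measure $\mu$ on $\cl$, we have $\mu\reach\delta_{x_0}$.
\end{lemma}

\begin{proof}
The projections onto the four half-planes $\{\pm u_i\ge0\}$ compose to the zero map. By Lemma \ref{lem:proj}, for all small $\varepsilon$ some sweep maps $\overline{B}(x_0,\varepsilon)$ into $B(x_0,\varepsilon/2)$. By iteration and (T), there is $\varepsilon_0>0$ such that every subset of $\cl$ of diameter less than $\varepsilon_0$ can be swept into any neighborhood of $x_0$.

Next, any two points $p_0,p_1\in\cl$ can be swept arbitrarily close together. Let $\gamma_0:[0,1]\to\cl$ be a Lipschitz path from $p_0$ to $p_1$. Let $\gamma_{k+1}$ solve \eqref{eq:sk} with driver $\gamma_k$ and starting point $p_{k+1}=\gamma_k(1)$. Then $\Phi_{\gamma_k}$ maps $(p_k,p_{k+1})$ to $(p_{k+1},p_{k+2})$. The orthogonality noted after (S2) gives
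\[
\|\dot\gamma_k\|_{L^2}^2=\|\dot\gamma_{k+1}\|_{L^2}^2+\|\dot\gamma_{k+1}-\dot\gamma_k\|_{L^2}^2 .
\]
Hence $d_k=p_{k+1}-p_k$ satisfies $d_{k+1}-d_k\to0$. Since $|d_k+\dots+d_{k+m-1}|\le\diam\Omega$, we get $\limsup|d_k|\le\diam\Omega/m$ for every $m$. Thus $d_k\to0$.

The weak closure of $\{\Phi_\#\mu:\Phi\text{ a sweep}\}$ is compact and invariant under sweeps. Let $\nu$ maximize the upper semicontinuous function $\nu(\{x_0\})$ on it. Suppose that $\supp\nu$ contains a point $x\ne x_0$. By the preceding paragraph, there are a closed neighborhood $U\not\ni x_0$ of $x$ in $\cl$ and a sweep that maps $U\cup\{x_0\}$ to a set of diameter less than $\varepsilon_0$. Contracting this set gives a limit measure with mass at least $\nu(\{x_0\})+\nu(U)$ at $x_0$, a contradiction. So $\nu=\delta_{x_0}$, and \eqref{eq:fast} completes the proof.
\end{proof}

Call a compact set $K\subset\cl$ \emph{programmable} if $\mu\reach\nu$ for all probability measures $\mu$ on $\cl$ and $\nu$ on $K$. It suffices to check finitely supported $\nu$. Hence compact subsets, images under sweeps, and Hausdorff limits of programmable sets are programmable.

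\begin{proposition}\label{prop:arc}
Suppose that $\Omega$ is not convex. For each compact $C\subset\Omega$ there is $m_0$ such that any two points of $C$ are joined in $\Omega$ by a path made of at most $m_0$ programmable arcs.
\end{proposition}

\begin{proof}
Choose coordinates in which $0\in\bd$, $n(0)=e_2$ and $\kappa(0)<0$.

\emph{Microscopic profiles.} Let $\mathcal T$ be the set of probability measures on $\R^2$ that are weak limits of the images of $S^{v_k}_{T_k}\delta_{x_0}$ under $x\mapsto(x-x_0)/\varepsilon_k$, where $T_k,\varepsilon_k\to0$. It is closed and invariant under positive dilations. Taking $v_k=0$ and $T_k=\varepsilon_k^2$ shows that it contains a nondegenerate Gaussian. It is also invariant under translations, by (T), and under every $\pi_H$, by Lemma \ref{lem:proj}. Here we let $R\to\infty$ slowly, and for each $k$ we realize the sweep through \eqref{eq:fast} so accurately that the error is negligible after rescaling.

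Two projections flatten the Gaussian to a nonatomic measure on the horizontal axis. For $0<\phi<\pi/2$, project onto $\{u_2\ge u_1\tan\phi\}$ and then onto $\{u_2\le0\}$. This fixes $(s,0)$ for $s\le0$ and sends it to $(s\cos^2\phi,0)$ for $s>0$. These maps, their mirror images, translations and dilations generate all increasing piecewise linear homeomorphisms of the axis with finitely many pieces. Such a homeomorphism can send finitely many quantiles to any increasing list of points. Hence $\mathcal T$ contains every probability measure on the axis.

\emph{Magnification.} Near $0$ the domain lies above the graph of a function $f$, with $f''<0$ on some interval $[0,\alpha]$. Let $J$ be the graph over this interval. Under the driver $-te_2$, a point of $J$ slides along $J$, and its abscissa obeys
\[
\dot s=b(s):=\frac{-f'(s)}{1+f'(s)^2}=\gamma s+o(s),\qquad \gamma=-f''(0)>0 .
\]
Put $\tau(s)=\int_s^\alpha ds'/b(s')$. Let $\nu$ be a probability measure supported on $J$ away from its ends, and let $\lambda\in\mathcal T$ be its image under $(s,f(s))\mapsto(e^{-\gamma\tau(s)},0)$. Take a compact neighborhood $Q$ of $\supp\lambda$ in $(0,1)\times(-\frac12,\frac12)$.

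Translate $x_0+\varepsilon Q$ to $\varepsilon(Q+e_2)$ and drive downward for time $\tau(\varepsilon)$. The point labeled $u\in Q$ lands at abscissa $\varepsilon u_1$ after a time $O(\varepsilon)$. Its final abscissa $s$ satisfies
\[
\tau(s)=\tau(\varepsilon u_1)-\tau(\varepsilon)+O(\varepsilon)\ \longrightarrow\ \gamma^{-1}\log(1/u_1),
\]
uniformly on $Q$. Applying these sweeps along a sequence that realizes $\lambda$ gives $\delta_{x_0}\reach\nu$. By closedness and Lemma \ref{lem:gather}, $J$ is programmable.

\emph{Chains.} By (T), every translate in $\Omega$ of a short subarc of $J$ is programmable. Let $j(s)=(s,f(s))$ and fix $0<s_1<s_2<\alpha$. The map
\[
(s,t)\mapsto j(s_1+s)-j(s_1)+j(s_2+t)-j(s_2)
\]
is a local diffeomorphism at $0$. So each point of $\Omega$ is joined to all points of a neighborhood by two programmable arcs. Connectedness and compactness finish the proof.
\end{proof}

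\subsection{Orbits from Curvature}

\begin{lemma}\label{lem:orbit}
If $\sigma(\Omega)<0$, there is an anchored motion with $|z|\le\rho_1$ that returns both robots to their initial positions and has winding $2\pi$. Moreover, $\sigma(\Omega)<0$ whenever $\Omega$ has a hole.
\end{lemma}

\begin{proof}
Call a directed segment $[z,z+s\,n(q)]\subset B(0,\rho_1)$, $s>0$, \emph{admissible} if $q-z'\in\Omega$ for all its points $z'$. It can be realized as a relative path: use (T) to place the two robots at $q-z$ and $q$, and drive by $-s\,n(q)$. The second robot rests at $q$, and the anchor stays in $\Omega$. It therefore suffices to find a closed admissible polygon that winds once around $0$. A final use of (T) restores the initial positions, and the compact path of the anchor lies in some $\Omega_r$.

Choose coordinates, points $q_\pm$ with $n(q_\pm)=\pm e_2$, and a number $c$ with $\kappa(q_+)<c<-\kappa(q_-)$. Put $\zeta(s)=(s,-cs^2/2)$. Taylor expansion of the boundary gives $q_\pm-\zeta(s)\in\Omega$ for small $s>0$. Fix a small $\ell>0$. The arc $\zeta([\ell/2,\ell])$ has a neighborhood $V$ such that $q-V\subset\Omega$ for all $q\in\bd$ near $q_+$ or $q_-$. One of the curvatures $\kappa(q_\pm)$ is nonzero, so some such $q$ has $n(q)\cdot e_1>0$. Alternate short steps in the direction $n(q)$ with vertical steps back to the arc. This gives an admissible polygon from $\zeta(\ell/2)$ to $\zeta(\ell)$.

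Return along a logarithmic spiral, chosen so that the total winding is $2\pi$. As $\ell\to0$, its ratio of end radii tends to $1/2$ and its angle tends to $2\pi$. So its unit tangent $e$ satisfies $e\cdot z\le-\eta|z|$, with $\eta>0$ independent of $\ell$. Every unit vector $e$ is the normal at some $q$, and the interior tangent disc at $q$ contains $q-z$ when $e\cdot z<-|z|^2/(2\rho_0)$. For small $\ell$, a fine polygon inscribed in the spiral is therefore admissible.

Finally, suppose that $\Omega$ has a hole. A point that maximizes $x\cdot e$ on the boundary of the hole has $n=e$ and $\kappa\le0$. By Sard's theorem for the $C^1$ map $n$, the normals at points of zero curvature form a null set. Choosing both $e$ and $-e$ outside this set gives $\sigma(\Omega)<0$.
\end{proof}

Repeating the motion of Lemma \ref{lem:orbit} proves Theorem \ref{thm:curv}(a).

\subsection{From Orbits to Local Controllability}

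We first arrange that the anchor returns many times to one place near the outer boundary, with the second robot away from the walls.

\begin{lemma}\label{lem:visit}
Suppose that $\Omega$ admits orbits. There is a point $q$ of the outer boundary such that, for each small $h>0$, some $r>0$ has the following property. For all $m$ and $M$, there are an $r$-anchored motion and times $0=t_1<\dots<t_m$, called visits, such that
\[
w(t_i)=q+hn(q),\qquad X(t_i)\in\Omega_{4h},
\]
and the winding between consecutive visits exceeds $M$ in absolute value.
\end{lemma}

\begin{proof}
Suppose first that $\Omega$ has a hole. Let $z^*$ be the initial relative position in Lemma \ref{lem:orbit}, and let $q$ minimize $x\cdot z^*$ on $\cl$. Then $q$ lies on the outer boundary, $n(q)=z^*/|z^*|$, and $q+z^*\in\Omega$. Repeat the closed motion. After each sufficiently long block of repetitions, use (T) to carry the pair rigidly to $w=q+hn(q)$ and back.

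Now suppose that $\Omega$ has no hole. Take $r'$-anchored motions whose windings tend to $+\infty$; the case $-\infty$ is the same. On each motion, mark the states $(w,X)$ at which the winding first equals $2\pi,4\pi,\dots$. By compactness there is a state $(x^*,x^*+z^*)\in\Omega_{r'}\times\cl$, with $|z^*|\ge r'$, every neighborhood of which contains arbitrarily many marked states of a single motion. By discarding some of them, we can make the winding between consecutive ones exceed $M$.

It remains to insert, at each of these states, a rigid detour to $w=q+hn(q)$ and back. If $x^*+z^*\in\bd$, the detour begins with a fixed short move along $n(x^*+z^*)$, which is rigid for all nearby states. We may thus assume that $x^*$ lies in a component $U$ of $\Omega\cap(\Omega-z^*)$.

The boundary of $U$ meets $\Omega-z^*$. Otherwise $U=\Omega-z^*$ by connectedness, and the bounded set $\Omega$ would contain a nontrivial translate of itself. Take $q\in\partial U\cap(\Omega-z^*)$. Then $q\in\bd$, and for small $h$ we have $q+hn(q)\in U$ and $q+z^*\in\Omega_{6h}$. Fix a path in $U$ from $x^*$ to $q+hn(q)$. Since this path is compact, it provides a rigid detour for all states close enough to $(x^*,x^*+z^*)$, with the anchor in a fixed set $\Omega_r$.
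\end{proof}

Placing points one after another, while protecting those already placed, is also the strategy of \cite{SMB}. The following proof uses winding, instead of friction, to bring each new point within reach.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\emph{Step 1: setup.} In a convex domain, an $r$-anchored motion has $z\cdot n(X)\le-r$ at contact times, so $d|z|^2\le-2r\,dL$. This estimate, in the spirit of Tanaka \cite{Tanaka}, gives
\begin{equation}\label{eq:convex}
\Lambda(r)\le(\diam\Omega)^2/(2r)\qquad\text{if $\Omega$ is convex.}
\end{equation}
Hence our domain is not convex, and Proposition \ref{prop:arc} applies.

Take $q$ from Lemma \ref{lem:visit}, with coordinates such that $q=0$ and $n(q)=e_2$. Fix $h$ so small that, within $B(0,10h)$, the domain is $\{x_2>f(x_1)\}$ with $|f'|\le1/10$. Let $r$ be given by the lemma, put $a=he_2$, and fix $0<\rho<\min(r,h/10)$. For $p\in B(0,\rho)$, define
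\[
s(p)=f(p_1)-p_2,\qquad q_p=(p_1,f(p_1)),\qquad a_p(t)=s(p)e_2+t\,n(q_p),
\]
and let $\Sigma_p$ be the segment from $q_p$ to $q_p+hn(q_p)=a_p(h)+p$. The set $G=\{p\in B(0,\rho):s(p)>0\}$ is open and nonempty. Choose any points $p^1,\dots,p^N\in G$ with $s(p^1)<\dots<s(p^N)$, and put $p^0=0$.

Take a motion from Lemma \ref{lem:visit} with $2N$ visits, and with $M$ to be chosen in Step 3. Join $w(0)$ to $X(0)$ by a path of at most $m_0$ programmable arcs. Both ends lie in $\Omega_{h/2}$, so $m_0$ does not depend on the points $p^j$ or on $M$. We call the evolving image of this path the \emph{thread}. We will add excursions to the motion so that at the last visit the thread contains $a+p^1,\dots,a+p^N$.

\emph{Step 2: placing one point.} Suppose that the thread contains $w+p^i$ for all $i<j$, and write $p=p^j$. At a visit, move the anchor straight from $a$ to $a_p(h)$. These points are less than $h/4$ apart, so the anchor stays in $\Omega_\rho$.

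If the thread now meets $\Sigma_p$, drive along $a_p(t)$ from $t=h$ to $t=0$ and back. Every point of $\Sigma_p$ moves to $q_p$, rests there, and returns to $a_p(h)+p=w+p$. The earlier points, including the anchor, receive no push. Indeed, $a_p(0)+p^i$ lies at height $s(p^j)-s(p^i)>0$ above the graph, and adding $t\,n(q_p)$ increases this height.

Whether or not this attempt succeeds, return the anchor to $a$. The excursion stays within $2h$ of $a$. So the second robot receives no push, and the original motion can resume. While $w\in\Omega_\rho$, the points of $B(w,\rho)$ keep their positions relative to $w$, and no other point enters this disc. Thus a point, once placed, stays in place relative to the anchor.

\emph{Step 3: one of two consecutive attempts succeeds.} Let $c_0=a_p(h)+p$ be the tip of $\Sigma_p$. Since $q_p$ is on the outer boundary, $\Sigma_p$ extends outside $\cl$ to a polygonal line with vertices $c_0,\dots,c_k$, followed by a ray. In complex notation,
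\[
x-c_0=(x-c_k)\prod_{i<k}\frac{x-c_i}{x-c_{i+1}} .
\]
For $x\in\cl\setminus\Sigma_p$, each factor avoids a fixed ray from the origin. So $\arg(x-c_0)$ has a bounded continuous branch on this set. Consequently there is $C_p$ such that the change of $\arg(x-c_0)$ along any path in $\cl\setminus\Sigma_p$ is at most $C_p$ in absolute value. We choose $M>2\max_jC_{p^j}+\pi$.

Suppose that the thread misses $\Sigma_p$ at two consecutive attempts. Between them $w\in\Omega_\rho$, so the thread never contains $w+p$. Let $\Theta(t)$ be the change of $\arg(x-w(t)-p)$ along the thread at time $t$. Relative to $w+p$, the ends of the thread are at $-p$ and $z-p$. By homotopy, the change of $\Theta$ between the attempts equals the change of $\arg(z-p)$. Since $|p|<|z|$, this differs from the winding by less than $\pi$. Hence $M-\pi\le2C_p$, a contradiction. So $2N$ visits suffice to place all the points.

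\emph{Step 4: passage to the limit.} We have covered $\{a+p^1,\dots,a+p^N\}$ by $m_0$ programmable sets, the images of the initial arcs. Let these finite sets become dense in $a+G$, and take Hausdorff limits along a subsequence. Then $m_0$ programmable sets cover $a+G$. They are closed, so one of them contains a closed disc of some radius $r_0\le\rho_1$. By (T), every compact subset of $\cl$ of diameter at most $r_0$ is programmable.

Let $y^*$ be supported in such a set. Choose $\delta\in(0,T)$ with $\|S^0_\delta y^*-y^*\|_{L^2}<\varepsilon$. Use $v=0$ until time $T-\delta$. Then apply inputs of duration $T_k\to0$ that produce laws $\mu_k\to y^*$ weakly, and use $v=0$ for the remaining time. By continuity of the heat kernel, $S^0_{\delta-T_k}\mu_k\to S^0_\delta y^*$ uniformly. For large $k$, this input solves Problem \ref{prob}.
\end{proof}

\section{Obstructions to the Shaping Assignment}\label{sec:obstr}

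\subsection{Estimates on the Push}

For $z\ne0$, the directions in which an $r$-anchored motion can move $z$ belong to
\[
N_r(z)=\{n(q):\ q\in\bd,\ q-z\in\Omega_r\}.
\]
These sets are compact, possibly empty, and depend upper semicontinuously on $z$.

\begin{lemma}\label{lem:field}
Suppose that $\Omega$ is nondegenerate and $\sigma(\Omega)\ge0$. For each $r>0$ there is a smooth, nowhere vanishing vector field $\xi$ on $\R^2\setminus\{0\}$ such that $\xi(z)\cdot e\ge1$ for all $e\in N_r(z)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:orbit}, $\bd$ is a single curve. The closed set $A=\{n(q):\kappa(q)\le0\}$ is disjoint from $-A$ by the hypotheses. Since the circle is connected, $A\cup(-A)$ omits some direction, which we take to be $e_1$. The tangent angle of $\bd$ then passes each vertical direction only with positive derivative, and hence exactly once. Therefore
\[
\Omega=\{\alpha<x_1<\beta,\ f(x_1)<x_2<g(x_1)\},\qquad f,g\in C^2(\alpha,\beta).
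\]
The normals on the two graphs are positive multiples of $(-f',1)$ and $(g',-1)$. The hypotheses give
\begin{equation}\label{eq:slopes}
f'(x)=g'(x')\quad\Longrightarrow\quad f''(x)\ge g''(x'),\ \text{ and these are not both zero.}
\end{equation}

\emph{A comparison principle.} Let $P(t)=f'(x+t)$ and $Q(t)=g'(x'+t)$. We claim that once $P>Q$, this remains true for larger $t$, as long as both are defined. Suppose that equality first occurs at $t_1$. Then $P'(t_1)\le Q'(t_1)$, so by \eqref{eq:slopes} the two derivatives are equal and nonzero. Near $t_1$ we can write $P=Q\circ\phi$ with $\phi(t_1)=t_1$, and \eqref{eq:slopes} gives $Q'(\phi)\phi'\ge Q'(\phi)$. If $Q'>0$, then $\phi'\ge1$, so $\phi(t)\le t$ just before $t_1$. If $Q'<0$, then $\phi'\le1$, so $\phi(t)\ge t$ there. In both cases $P(t)\le Q(t)$, a contradiction.

\emph{Separation at a point.} Let $z_1>0$. If $(x,f(x))-z$ and $(x',g(x'))-z$ belong to $\Omega$, then
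\[
f(x)-f(x-z_1)>z_2>g(x')-g(x'-z_1).
\]
So $f'(x-t)>g'(x'-t)$ for some $t\in[0,z_1]$, and comparison gives $f'(x)>g'(x')$. The leftmost point of $\cl$ does not contribute to $N_r(z)$, and the rightmost has normal $-e_1$. Consider a nontrivial nonnegative combination of the contributing vectors $(-f'(x),1)$ and $(g'(x'),-1)$, and of $-e_1$. If its second component vanishes, then the two graphs have equal total weights, and its first component is negative. Thus $0$ is not in the convex hull of $N_r(z)\cup\{-e_1\}$.

By separation there is a vector $\xi^z$, with negative first component, such that $\xi^z\cdot e>1$ on $N_r(z)$. For $z_1<0$, the mirror argument gives such a vector with positive first component. For $z_1=0$, only the upper graph contributes if $z_2>0$, and only the lower graph if $z_2<0$. In this case let $\xi^z$ be a large positive multiple of $-z$.

\emph{Patching.} By upper semicontinuity, each $\xi^z$ works on a neighborhood of $z$. If $z_1\ne0$, shrink this neighborhood so that the first coordinate has constant sign on it. If $z_1=0$, do the same for the second coordinate. Combine the vectors by a smooth partition of unity. At any point, the nonzero first components of the contributing vectors have one sign, and the contributing vertical vectors have one direction. So the combination does not vanish.
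\end{proof}

We use the following theorem of Kamke \cite{Kamke}; see also \cite{HR}. \emph{If $\omega$ is a smooth, nowhere vanishing one-form on $\R^2$, then on each bounded open rectangle there is a $C^1$ function $V$, with $dV\neq0$ everywhere, that is constant along the integral curves of $\ker\omega$.} After a change of sign, this means that $dV=\lambda\omega$ with $\lambda$ continuous and positive.

\begin{proposition}\label{prop:push}
Let $\Omega$ be nondegenerate. Suppose that either $\Omega$ does not admit orbits, or $\Omega$ has an axis of symmetry and $\sigma(\Omega)\ge0$. Then $\Lambda(r)<\infty$ for every $r>0$.
\end{proposition}

\begin{proof}
In both cases $\sigma(\Omega)\ge0$, by Theorem \ref{thm:curv}(a). A driver in $\Omega_r$ is a uniform limit of Lipschitz drivers in $\Omega_{r/2}$, and length is lower semicontinuous. By (S1), it therefore suffices to bound the length of $z$ for Lipschitz drivers, for every $r$. Unless $z$ is constant, it satisfies
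\begin{equation}\label{eq:incl}
r\le|z|\le\diam\Omega,\qquad \dot z/|\dot z|\in N_r(z)\ \text{ almost everywhere on }\{\dot z\ne0\}.
\end{equation}

Consider any Lipschitz path that satisfies \eqref{eq:incl} and whose argument stays in a fixed bounded interval. Its logarithm stays in a fixed compact rectangle. Pull back the form $\xi\cdot dz$ of Lemma \ref{lem:field} by the complex exponential, and apply Kamke's theorem on a larger rectangle. We obtain
\[
\frac{d}{dt}V(\log z)=\lambda(\log z)\,\xi(z)\cdot\dot z\ \ge\ c|\dot z|
\]
for a constant $c>0$. Since $V$ is bounded on the compact rectangle, such paths have bounded length.

If $\Omega$ does not admit orbits, the winding is bounded on all initial time intervals. Choosing the initial argument in $[0,2\pi]$, we can apply this bound to $z$.

In the symmetric case, take the axis of symmetry as the horizontal axis, and let $R$ be the reflection in it. Then $N_r(Rz)=RN_r(z)$. For the folded path $\tilde z=(z_1,|z_2|)$, the pair $(\tilde z,\dot{\tilde z})$ equals $(z,\dot z)$ or $(Rz,R\dot z)$ almost everywhere. So $\tilde z$ satisfies \eqref{eq:incl} and has the same length as $z$. Its argument lies in $[0,\pi]$, so the bound applies to it.
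\end{proof}

Since windings are bounded by $\Lambda(r)/r$, this proves Theorem \ref{thm:curv}(b). We next record two properties of sweeps. The first is the standard stability estimate of \cite{LS,Saisho}.

\begin{lemma}\label{lem:sweep}
(i) Let $X$ and $\tilde X$ solve \eqref{eq:sk} from $x$ and $\tilde x$, with drivers $w$ and $w+\beta$, where $\beta(0)=0$ and $\|\beta\|_\infty\le1$. If both pushes are at most $\Lambda$, then
\[
\|X-\tilde X\|_\infty^2\le C(\rho_0,\Lambda)\,\big(|x-\tilde x|^2+\|\beta\|_\infty\big).
\]
(ii) For every driver $w$ on $[0,S]$, we have $\Phi_w(\cl)\subset(\cl+w(S)-w(0))\cup\Phi_w(\bd)$.
\end{lemma}

\begin{proof}
(i) The exterior tangent disc gives $(q-x')\cdot n(q)\le|q-x'|^2/(2\rho_0)$ for $q\in\bd$ and $x'\in\cl$. The function $Y=X-\tilde X+\beta$ satisfies $dY=n(X)\,dL-n(\tilde X)\,d\tilde L$. Hence
\[
d|Y|^2\le\big(\rho_0^{-1}|Y-\beta|^2+2\|\beta\|_\infty\big)\,d(L+\tilde L),
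\]
and Gronwall's inequality gives the estimate.

(ii) Let $X^x$ be the path from $x$, and put $H_s(x)=X^x(s)-w(s)+w(0)$. A path that never touches $\bd$ is only translated. Suppose that the path from $x\in\Omega$ first touches $\bd$ at time $t$, so that $H_s(x)=x$ for $s\le t$. The set $H_t(\cl)$ lies in $\cl-w(t)+w(0)$, which has $x$ on its boundary. So $H_t(\cl)$ contains no neighborhood of $x$.

Since $H_0$ is the identity, homotopy invariance of the Brouwer degree forces $x=H_s(q)$ for some $q\in\bd$ and $s\le t$. Then $X^x(s)=X^q(s)$, and uniqueness gives $\Phi_w(x)=\Phi_w(q)$.
\end{proof}

\subsection{Limits of Reachable Densities}

Fix $T_0>0$. Let $\mathcal R$ be the weak closure of all laws $S^v_T\mu$ with $T\ge T_0$, where $v$ and $\mu$ are arbitrary. Suppose that $\nu=\lim S^{v_k}_{T_k}\mu_k\in\mathcal R$ has an atom at $x_0\in\Omega$. Let $X_k$ be the corresponding robot paths, and put
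\[
w_k(t)=x_0-\int_t^{T_k}v_k .
\]
Diffusion destroys atoms, so the atom must have been formed recently at a wall.

\begin{lemma}\label{lem:atom}
For all $r>0$ and $s\in(0,T_0)$, the set $w_k([T_k-s,T_k])$ is not contained in $\Omega_r$ when $k$ is large.
\end{lemma}

\begin{proof}
Suppose that it is contained in $\Omega_r$ along a subsequence. The same then holds for every smaller $s$. Let $E_s$ be the event that $\sqrt{2D}\,|W(t)-W(T_k)|\le r/3$ on $[T_k-s,T_k]$. Its probability does not depend on $k$ and tends to $1$ as $s\to0$.

Let $\eta\le r/3$. On $E_s$, a robot that ends in $B(x_0,\eta)$ has not touched $\bd$ during this interval, because at its last contact it would be within $2r/3$ of $w_k$. Its final position is then $X_k(T_k-s)$ plus an independent Gaussian vector whose density is at most $1/(4\pi Ds)$. Hence
\[
\nu(B(x_0,\eta))\le1-\mathbb P(E_s)+\eta^2/(4Ds).
\]
Letting $\eta\to0$ and then $s\to0$ gives $\nu(\{x_0\})=0$, a contradiction.
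\end{proof}

\begin{proposition}\label{prop:limit}
Let $\nu\in\mathcal R$ have an atom at $x_0\in\Omega$.
\begin{itemize}
\item[(i)] If $\Lambda(r)<\infty$ for all $r>0$, then $x_0$ is not an interior point of $\supp\nu$.
\item[(ii)] In every domain, $\supp\nu\ne\cl$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose that $B(x_0,4r)\subset\Omega\cap\supp\nu$, with $r\le\rho_0$. Let $t_k$ be the last time at which $\dist(w_k,\bd)=2r$. By Lemma \ref{lem:atom}, this time exists for large $k$, and $T_k-t_k\to0$. Let $\Phi_k$ be the sweep of $w_k$ on $[t_k,T_k]$.

On this interval $w_k$ stays in $\Omega_{2r}$. With probability tending to one, the noisy driver $w_k+\sqrt{2D}(W-W(t_k))$ stays in $\Omega_r$, and then all pushes are at most $\Lambda(r)$. By Lemma \ref{lem:sweep}(i), the maps $\Phi_k$ have a common Lipschitz constant, and
\[
X_k(T_k)-\Phi_k(X_k(t_k))\to0\quad\text{in probability.}
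\]
Along a subsequence, $\Phi_k$ converges uniformly to a Lipschitz map $\Phi$. It follows that $\supp\nu\subset\Phi(\cl)$.

Write $w_k(t_k)=q_k+2r\,n(q_k)$ with $q_k\in\bd$, and assume that $n(q_k)\to e$. The disc $B(w_k(t_k)-3r\,n(q_k),r)$ is disjoint from $\cl$. By Lemma \ref{lem:sweep}(ii),
\[
\Phi_k(\cl)\cap B(x_0-3r\,n(q_k),r)\subset\Phi_k(\bd).
\]
In the limit, $\Phi(\cl)\cap B(x_0-3re,r)\subset\Phi(\bd)$. The left side is the whole disc, since that disc lies in $\supp\nu$. The right side is a Lipschitz image of finitely many curves of finite length, so it has zero area. This is a contradiction.

(ii) Fix $\rho>0$ with $6\rho<\rho_0$ and $x_0\in\Omega_{2\rho}$. Let $t_k$ now be the last time at which $|w_k-x_0|=\rho$. Again $T_k-t_k\to0$, and we may assume that $w_k(t_k)\to x_0+\rho e$. Let $q$ maximize $x\cdot e$ on $\cl$, so that $n(q)=-e$. Let $\Delta(s)$ be the increment of the noisy driver from $s$ to $T_k$. With probability tending to one,
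\[
|\Delta(s)|\le3\rho/2\ \text{ on }[t_k,T_k],\qquad \Delta(t_k)\cdot e\le-\rho/2 .
\]
Suppose that this holds and that $|X_k(T_k)-q|<\rho/2$. Let $s\ge t_k$ be the least time such that $X_k$ stays in $\overline B(q,\rho_0)$ on $[s,T_k]$, and let $\ell$ be the push on this interval. Then
\[
-\rho/2<(X_k(T_k)-X_k(s))\cdot e\le\Delta(s)\cdot e-\ell/2 .
\]
So $\ell<4\rho$ and $|X_k(s)-q|<6\rho<\rho_0$. This forces $s=t_k$, and then the right side is at most $-\rho/2$, a contradiction. Hence $\nu(B(q,\rho/2))=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Let $O$ be a disc in case (b), and let $O=\Omega$ in case (c). In case (b), $\Lambda(r)<\infty$ for all $r$, by Proposition \ref{prop:push} or by \eqref{eq:convex}. Let $\nu$ be the average of the uniform distribution on $O$ and a point mass in $O$. By Proposition \ref{prop:limit}, $\nu\notin\mathcal R$.

Since $\mathcal R$ is weakly closed, it also omits some probability density $y^*\in C_c^\infty(O)$ that is weakly close to $\nu$. Convergence in $L^1$ implies weak convergence. So $y^*$ is at positive $L^1$ distance from the densities in $\mathcal R$.
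\end{proof}

\section{Examples and Discussion}\label{sec:examples}

The first two families below need no nondegeneracy assumption.

\begin{corollary}\label{cor}
Among bounded, connected planar $C^2$ domains:
\begin{itemize}
\item[(i)] every domain with a hole is locally controllable;
\item[(ii)] a centrally symmetric domain is locally controllable if and only if it is not convex;
\item[(iii)] for $0<a<1/2$, the lima\c{c}on $\{\zeta+a\zeta^2:\zeta\in\mathbb C,\ |\zeta|<1\}$ is convex if and only if $a\le1/4$, and it is locally controllable if and only if $a>1/\sqrt{12}$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Lemma \ref{lem:orbit} and Theorem \ref{thm:main}(a). For (ii), a point of negative curvature and its image under the symmetry give $\sigma<0$, while the convex case is covered by Theorem \ref{thm:main}(b).

For (iii), put $\zeta=e^{it}$ and $u=|1+2a\zeta|^2=1+4a^2+4a\cos t$. The curvature is
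\[
\kappa(t)=\frac{3u-(1-4a^2)}{2u^{3/2}},\qquad
\kappa(\pi)=\frac{1-4a}{(1-2a)^2}\ <\ \kappa(0)=\frac{1+4a}{(1+2a)^2}.
\]
As a function of $u$, it increases for $u\le1-4a^2$, that is, for $\cos t\le-2a$, and decreases afterwards. So $\kappa\ge\kappa(\pi)$ everywhere, which gives the statement on convexity. Also, $\kappa\ge\kappa(0)>0$ where $\cos t\ge-2a$.

The outward normal has the direction of $\zeta+2a\zeta^2$, whose real part is $4a\cos^2t+\cos t-2a$. This is convex in $\cos t$ and negative at $\cos t=-1$ and $\cos t=-2a$. Hence two points with opposite normals cannot both satisfy $\cos t\le-2a$. It follows that the domain is nondegenerate and that
\[
\sigma=\kappa(\pi)+\kappa(0)=\frac{2(1-12a^2)}{(1-4a^2)^2}.
\]
The real axis is an axis of symmetry, so Theorem \ref{thm:curv} applies.
\end{proof}

The range $1/4<a\le1/\sqrt{12}$ separates shaping along curves from shaping over areas. In these domains the dent magnifies microscopic clusters, and every distribution on a suitable short arc can be approached in arbitrarily short time, by Proposition \ref{prop:arc}. Nevertheless, every disc is obstructed. Local controllability begins exactly when the dent is more sharply curved than the wall opposite it.

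\section{Conclusion}\label{sec:conc}

For nondegenerate planar $C^2$ domains, local controllability of \eqref{eq:pde} by a broadcast velocity of unrestricted speed is equivalent to a winding property of two noiseless robots. In particular, it does not depend on $D$. If the domain also has an axis of symmetry, it is decided by the sign of $\sigma(\Omega)$.

We have not determined whether orbits are necessary in all degenerate domains, or whether $\sigma(\Omega)<0$ is necessary for orbits in the absence of symmetry. Our construction also gives no bound on the speed needed for a given accuracy. Such a bound would connect these results to the optimal control problems with bounded inputs in \cite{EKB}.

\begin{thebibliography}{99}
\bibitem{BDFLM} A.~T. Becker, E.~D. Demaine, S.~P. Fekete, J.~Lonsford and R.~Morris-Wright. Particle computation: complexity, algorithms, and logic. arXiv:1712.01197.
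\bibitem{Becker} A.~Becker, G.~Habibi, J.~Werfel, M.~Rubenstein and J.~McLurkin. Massive uniform manipulation: controlling large populations of simple robots with a common input signal. \emph{Proc. IEEE/RSJ IROS}, 520--527, 2013.
\bibitem{BMN} A.~Bressan, M.~Mazzola and K.~T. Nguyen. Approximation of sweeping processes and controllability for a set valued evolution. arXiv:1805.09125.
\bibitem{BCJ} K.~Burdzy, Z.-Q. Chen and P.~Jones. Synchronous couplings of reflected Brownian motions in smooth domains. \emph{Illinois J. Math.} 50, 2006.
\bibitem{DMR} M.~Duprez, M.~Morancey and F.~Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. \emph{SIAM J. Control Optim.} 57, 2019.
\bibitem{EKB} K.~Elamvazhuthi, H.~Kuiper and S.~Berman. PDE-based optimization for stochastic mapping and coverage strategies using robotic ensembles. \emph{Automatica} 95, 356--367, 2018. arXiv:1711.11018.
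\bibitem{EKKB} K.~Elamvazhuthi, H.~Kuiper, M.~Kawski and S.~Berman. Bilinear controllability of a class of advection-diffusion-reaction systems. \emph{IEEE Trans. Automat. Control} 64, 2019.
\bibitem{FFRS} S.~P. Fekete, J.~Friemel, J.-M. Reinhardt and C.~Scheffer. Reconfiguration of externally controlled particles in simple, constructible domains. arXiv:2611.37557.
\bibitem{HR} A.~Haefliger and G.~Reeb. Vari\'et\'es (non s\'epar\'ees) \`a une dimension et structures feuillet\'ees du plan. \emph{Enseign. Math.} (2) 3, 107--125, 1957.
\bibitem{Kamke} E.~Kamke. \"Uber die partielle Differentialgleichung $f(x,y)z_x+g(x,y)z_y=h(x,y)$, I and II. \emph{Math. Z.} 41, 1936, and 42, 1937.
\bibitem{LS} P.-L. Lions and A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. \emph{Comm. Pure Appl. Math.} 37, 511--537, 1984.
\bibitem{MKRFB} A.~V. Mahadev, D.~Krupke, J.-M. Reinhardt, S.~P. Fekete and A.~T. Becker. Collecting a swarm in a grid environment using shared, global inputs. \emph{Proc. IEEE CASE}, 2016.
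\bibitem{Saisho} Y.~Saisho. Stochastic differential equations for multi-dimensional domain with reflecting boundary. \emph{Probab. Theory Related Fields} 74, 455--477, 1987.
\bibitem{SLEWB} S.~Shahrokhi, L.~Lin, C.~Ertel, M.~Wan and A.~T. Becker. Steering a particle swarm using global inputs and swarm statistics. arXiv:1706.02162.
\bibitem{SMB} S.~Shahrokhi, A.~Mahadev and A.~T. Becker. Algorithms for shaping a particle swarm with a shared control input using boundary interaction. arXiv:1609.01830.
\bibitem{Tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 163--177, 1979.
\end{thebibliography}

\end{document}
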